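# The Spectral Simplicity Bias of Neural Networks Beyond Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a random neural network prefer low degrees to high ones? Does it matter whether its weights are Gaussian or uniform? How far can the architecture move the spectrum? For Gaussian weights, Yang and Salman proved that the eigenvalues of the conjugate kernel (CK) and the neural tangent kernel (NTK) on $\{\pm1\}^d$ satisfy $\mu_k\ge\mu_{k+2}$. We determine exactly which symmetric weight laws have this property. It fails for every bounded law, including the uniform law that PyTorch and Keras use by default.

We then find what replaces it. For a class of laws containing the uniform and the truncated Gaussians, every architecture, of any width and depth, has normalized eigenvalues
$$\mu_k\le \mathrm{poly}(d)\max_{0\le p\le p_*}p^k(1-p)^{d-k},\qquad p_*=\max_t\mathbb E\sin^2(tw),$$
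where $w$ is a first-layer weight. A wide relu network with two hidden layers attains this bound at all degrees at once, up to polynomial factors. With uniform weights, its kernels learn the full parity from $(1.643\ldots)^d\,\mathrm{poly}(d)$ samples, exponentially fewer than they need for the parity of one fifth of the bits.

## 1 Introduction

Valle-Pérez et al. (2019) observed that random networks tend to compute simple boolean functions. Yang and Salman (2019) examined this through the spectra of the CK and NTK on the boolean cube, where there is one eigenvalue $\mu_k$ for each degree $k$. They found that a suitable activation and depth can make the bias arbitrarily weak. One property held for every MLP, which they called the *weak spectral simplicity bias*:
$$\mu_0\ge\mu_2\ge\mu_4\ge\cdots,\qquad \mu_1\ge\mu_3\ge\mu_5\ge\cdots.\tag{1}$$
Simon et al. (2021) deduced from (1) that kernel regression must see a constant fraction of the cube to learn the full parity.

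The proof of (1) assumes Gaussian weights, and this assumption looks harmless. In layers after the first, the weight law is forgotten at infinite width (Hanin, 2021). In the first layer, its effect on each kernel entry fades as $d$ grows (Tsuchida et al., 2018). But most eigenvalues are exponentially small in $d$, so closeness of entries says nothing about them. Is (1) a property of neural networks, or of the Gaussian?

**Our Contributions** We work with any network whose first layer is dense with i.i.d. symmetric weights. Let $h$ be their characteristic function.

- The ordering (1) holds for all architectures if and only if $h(s+t)h(s-t)$ is a positive semidefinite kernel. Among laws of kurtosis at most 3, only the Gaussian qualifies (Section 3).
- For uniform weights and similar laws, we bound every eigenvalue of every architecture in terms of the single number $\min h$. The constants do not depend on width, depth or activation (Section 4).
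- Relu networks attain this bound. This determines their whole spectrum up to polynomial factors, and shows that it *increases* exponentially from degree $d/2$ to degree $d$ (Section 5).
- We deduce the exact exponent of the sample complexity, and of the negative log prior probability, of every parity function (Section 6).

Appendix A discusses earlier work and the sources of our techniques. Appendices B and C contain the proofs.

## 2 Kernels Associated to a Weight Distribution

Throughout, $\nu$ is a symmetric law on $\mathbb R$ with variance 1, and $w,w_1,w_2,\dots$ are independent samples from it. Write
$$h(t)=\mathbb E\cos(tw),\qquad Z_n=w_1+\dots+w_n,\qquad Q_d=\{\pm1\}^d.$$
Constants $c,C>0$ may change from line to line. They depend only on $\nu$ and, in statements about relu kernels, on the hyperparameters $L,\sigma_w,\sigma_b$.

A *network* is a random function $f(x)=F(Wx)$ on $Q_d$ with finite second moment. Here $W\in\mathbb R^{m\times d}$ has i.i.d. entries of law $\nu$, and $F:\mathbb R^m\to\mathbb R$ is measurable, possibly random, and independent of $W$. The function $F$ absorbs the scaling, the biases, all later layers and any output threshold.

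**Definition 2.1.** $\mathcal K_d$ is the closed convex cone generated by the kernels $K_F(x,y)=\mathbb E\,F(Wx)F(Wy)$, over all widths $m$ and all deterministic $F$.

Averaging shows that $K_F\in\mathcal K_d$ for random $F$ too.

**CK and NTK** Let $\phi$ be an activation and $V_\phi(K)(x,y)=\mathbb E_{f\sim\mathcal N(0,K)}\,\phi(f(x))\phi(f(y))$. Fix $\sigma_w>0$ and $\sigma_b\ge0$. A first-layer preactivation is $z(x)=\sigma_wd^{-1/2}\sum_iw_ix_i+\sigma_bb$, with $b$ an independent standard Gaussian. Set
$$\begin{aligned}
\Sigma^2(x,y)&=\sigma_w^2\,\mathbb E\,\phi(z(x))\phi(z(y))+\sigma_b^2,\\
\Theta^2(x,y)&=\Sigma^2(x,y)+\sigma_w^2\big(\sigma_w^2\langle x,y\rangle/d+\sigma_b^2\big)\,\mathbb E\,\phi'(z(x))\phi'(z(y)),
\end{aligned}$$
and for $l\ge3$,
$$\Sigma^l=\sigma_w^2V_\phi(\Sigma^{l-1})+\sigma_b^2,\qquad \Theta^l=\Sigma^l+\sigma_w^2\,\Theta^{l-1}V_{\phi'}(\Sigma^{l-1}).$$
Products of kernels are entrywise, and we assume the expectations are finite. We call $\Sigma^L$ and $\Theta^L$ the CK and NTK of the MLP with $L-1$ hidden layers. For Gaussian $\nu$ they are the kernels studied by Yang and Salman. Both lie in $\mathcal K_d$ (Lemma B.1).

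**Spectra** The columns of $W$ are i.i.d. and symmetric, so each $K\in\mathcal K_d$ depends only on the Hamming distance. It is therefore diagonalized by the parities $\chi_S(x)=\prod_{i\in S}x_i$:
$$K(x,y)=\sum_{S\subseteq[d]}\mu_{|S|}\,\chi_S(x)\chi_S(y).$$
For $K=K_F$ we have $\mu_{|S|}=\mathbb E\hat f(S)^2$, where $\hat f(S)=\mathbb E_xf(x)\chi_S(x)$. We call $K$ *normalized* if $K(x,x)=1$. In that case $\binom dk\mu_k$ is Yang and Salman's *fractional variance* of degree $k$.

**An Example** Take $m=1$ and $F(u)=\cos(tu)+\sin(tu)$. Then $K_F(x,y)=h(2t)^{\mathrm{dist}(x,y)}$, so
$$\mu_k=p(t)^k(1-p(t))^{d-k},\qquad p(t):=\mathbb E\sin^2(tw)=\tfrac12\big(1-h(2t)\big).\tag{2}$$
If $h(2t)<0$, this spectrum increases with the degree. The example needs a finely tuned activation, but we will see that it is essentially extremal, and that relu matches it with no tuning.

## 3 Which Weights Have the Weak Simplicity Bias

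Whether (1) holds for all networks is decided by one neuron on two input bits.

**Theorem 3.1.** The following are equivalent.

(a) The ordering (1) holds for every $d$ and every $K\in\mathcal K_d$.

(b) For $d=2$, the CK of every bias-free MLP with one hidden layer and bounded smooth activation has $\mu_0\ge\mu_2$.

(c) $\mathbb E\,g(w_1+w_2)\,g(w_1-w_2)\ge0$ for every real $g$ with $\mathbb Eg(Z_2)^2<\infty$.

(d) The kernel $(s,t)\mapsto h(s+t)h(s-t)$ is positive semidefinite on $\mathbb R$.

**Corollary 3.2.** These conditions hold if $\nu$ is a scale mixture of Gaussians or is infinitely divisible. They fail if $\nu$ has bounded support. They also fail if $\mathbb Ew^4\le3$ and $\nu$ is not Gaussian.

Thus Laplace, Student and randomly pruned Gaussian weights keep the bias, even at finite width and after thresholding. Uniform, truncated Gaussian and Rademacher weights lose it.

## 4 Every Architecture Obeys the Same Spectral Ceiling

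We next ask how badly (1) can fail.

**Assumption 4.1.** $\nu$ has a bounded density with compact support, and $\kappa:=-\min_th(t)$ is positive.

A bounded density with $h\ge0$ has integrable $h$, and so has a continuous version (Feller, 1971, §XV.3). Hence $\kappa>0$ whenever the density has a jump, as it does for the uniform law and every truncated Gaussian. Define
$$p_*=\max_tp(t)=\frac{1+\kappa}2\in\left(\tfrac12,1\right),\qquad \Psi_d(k)=\max_{0\le p\le p_*}p^k(1-p)^{d-k}.$$
The maximum in $\Psi_d(k)$ is attained at $p=\min(k/d,p_*)$. For uniform weights,
$$\kappa=-\min_u\frac{\sin u}u=0.2172\ldots,\qquad p_*=0.6086\ldots$$

**Theorem 4.2 (Spectral Ceiling).** Under Assumption 4.1 there is $C=C(\nu)$ such that, for all $d\ge2$ and every normalized $K\in\mathcal K_d$,
$$\mu_k\le d^C\,\Psi_d(k)\qquad(0\le k\le d).$$

By Hoeffding's inequality, no architecture puts more than $d^Ce^{-2\eta^2d}$ of its variance above degree $(p_*+\eta)d$. This is the simplicity bias that survives the failure of (1).

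Here is the idea of the proof. View the normalized spectrum as the law of a random set $S\subseteq[d]$, and reveal its coordinates one at a time. When $n$ coordinates remain hidden, their conditional law is again the spectrum of a network, now on $n$ bits. The chance that the next coordinate lies in $S$ is governed by how negatively such a network can correlate two neighboring inputs. Many neurons do no better at this than one, and one neuron cannot go below $-\kappa-O(1/n)$. So the upper tail of $|S|$ is essentially no heavier than that of a binomial with parameter $p_*$.

## 5 Relu Networks Attain the Ceiling

**Theorem 5.1.** Under Assumption 4.1, let $K$ be the normalized CK or NTK of a relu MLP with fixed $\sigma_w>0$, $\sigma_b\ge0$ and $L\ge3$. For all large $d$,
$$d^{-C}\,\Psi_d(k)\le\mu_k\le d^C\,\Psi_d(k)\qquad(0\le k\le d).$$

We ask for two hidden layers because, with one hidden layer and no bias, the odd degrees above 1 vanish.

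Choose $k$ within 1 of $d/2$ and of the same parity as $d$. The ordering (1) would give $\mu_d/\mu_k\le1$. In fact
$$\mu_d/\mu_k=(1+\kappa)^{d+O(\log d)}.$$

Theorems 4.2 and 5.1 also limit what tuning can achieve. No choice of depth, width or activation, even one depending on $d$ and $k$, raises any fractional variance by more than a polynomial factor over a relu network with two hidden layers.

## 6 Uniform Weights Make Parity Easier

These small eigenvalues have observable consequences. Let $\mathcal E_N(S)$ be the expected squared test error of kernel interpolation from $N$ uniform samples labeled by $\chi_S$. This interpolant is the mean prediction of a wide network trained to convergence in the kernel regime (Jacot et al., 2018; Lee et al., 2019). Let $P(S)$ be the probability that $f\sim\mathcal N(0,K)$ satisfies $\chi_Sf>0$ everywhere. For the CK, this is the chance that a thresholded infinitely wide network computes $\chi_S$.

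**Proposition 6.1.** Let $K\in\mathcal K_d$ be normalized, with $\epsilon:=2^d\min_j\mu_j>0$. If $|S|=k$, then
$$1-\frac{2N\mu_k}\epsilon\le\mathcal E_N(S)\le\frac1{(N+1)\epsilon\mu_k},\qquad \frac\epsilon{12\mu_k}\le\log\frac1{P(S)}\le\frac{Cd}{\mu_k}.$$

Since $\Psi_d(j)\ge2^{-d}$, the kernels of Theorem 5.1 have $\epsilon\ge d^{-C}$. This gives the following.

**Corollary 6.2.** For the kernels of Theorem 5.1, the least $N$ with $\mathcal E_N(S)\le\frac12$ and the quantity $\log(1/P(S))$ both lie within a factor $d^C$ of $1/\Psi_d(|S|)$.

For uniform weights, both are $\beta^{d+O(\log d)}$ with the following bases $\beta$.

| degree | $d/10$ | $d/5$ | $d/2$ | $4d/5$ | $d$ |
|---|---|---|---|---|---|
| $\beta$ (rounded) | 1.384 | 1.649 | 2 | 1.795 | 1.643 |

So the full parity is learned from an exponentially small fraction of the cube, which Simon et al. (2021) rule out for Gaussian weights. Its prior probability is $\exp(-(1.643\ldots)^{d+O(\log d)})$, and this too is impossible with Gaussian weights.

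**Proposition 6.3.** If $K\in\mathcal K_d$ satisfies (1), then $P([d])\le2^{-2^{d-1}}$.

## 7 Conclusion

The weak spectral simplicity bias comes from a positivity property of the weight law, which common default initializations lack. For those laws the exponential profile of the relu spectrum is set by $\min h$, and no architecture exceeds it.

Theorems 3.1 and 4.2 hold at every width. Theorem 5.1 and its consequences take the width to infinity before $d$, and we make no claim about feature learning. We have not optimized the polynomial factors, and we leave open the ceiling for general unbounded laws.

## A Related Works

Yang and Salman (2019) prove (1) by expanding the kernel in powers of $\langle x,y\rangle$ with nonnegative coefficients, which uses Gaussianity. Hanin (2021) proves the Gaussian process limit for general weights and points out that the first step of the recursion depends on their law.

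The closest work is Abbe et al. (2024), building on Abbe and Boix-Adserà (2022). They show that Rademacher initialization lets a relu network with one hidden layer learn the full parity efficiently. For Gaussian or heavily perturbed Rademacher weights, they bound the gradient alignment of such a network, in effect an NTK eigenvalue, by $e^{-\Omega(d)}$. The insight that high-degree parities are sensitive to the weight law is theirs. To our knowledge, the criterion of Theorem 3.1, the bound over all architectures, the exact exponents, and the reversal of the spectrum for standard continuous laws are new.

Several tools are borrowed:

- Example (2) is a random Fourier feature (Rahimi and Recht, 2007).
- Lemma B.2 adapts the tensorization of maximal correlation (Witsenhausen, 1975) to the bottom of the spectrum.
- Lemmas B.3 and B.4 rest on the restriction identity of Linial et al. (1993), read as conditioning a random set as in Garban et al. (2010).
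- Condition (c) resembles Ginibre's (1970) positivity condition, and the kurtosis 3 case of Corollary 3.2 ends with the argument of Lukacs (1942).
- Proposition C.1 uses IMS localization from the theory of Schrödinger operators, and Lemma C.3 uses Wiener's argument for positive definite functions.

## B Basic Properties of Network Kernels

This appendix does not use Assumption 4.1.

**Lemma B.1.** $\mathcal K_d$ is closed under products and contains every CK and NTK.

*Proof.* Stacking two independent weight matrices gives $K_FK_G=K_{F\otimes G}$. The choices $F=1$ and $F(u)=u$ give the kernels $1$ and $\langle x,y\rangle$. The expectations in $\Sigma^2$ and $\Theta^2$ are kernels of networks with $m=1$. By the Hermite expansion (Daniely et al., 2016), $V_\phi(K)$ and $V_{\phi'}(K)$ are power series in $K/K(x,x)$ with nonnegative summable coefficients. Induction on depth finishes the proof. ∎

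For $n\ge1$, put $U=Z_{n-1}+w_n$ and $V=Z_{n-1}-w_n$. This pair is exchangeable, so
$$\langle g_1,T_ng_2\rangle=\mathbb E\,g_1(U)g_2(V)$$
defines a self-adjoint contraction $T_n$ on $L^2$ of the law of $Z_n$. Let $\kappa_n$ be the least number in $[0,1]$ with $T_n\succeq-\kappa_n$, and let $p_n=(1+\kappa_n)/2$.

**Lemma B.2 (Width does not help).** If $K\in\mathcal K_n$ and $x,y\in Q_n$ are neighbors, then $K(x,y)\ge-\kappa_nK(x,x)$. Equivalently,
$$\sum_{S\ni n}\mu_{|S|}\le p_n\sum_{S\subseteq[n]}\mu_{|S|}.$$

*Proof.* It suffices to treat $K_F$ with $F$ deterministic. The $m$ pairs $((Wx)_j,(Wy)_j)$ are independent copies of $(U,V)$, so $K_F(x,y)=\langle F,T_n^{\otimes m}F\rangle$. The spectrum of $T_n^{\otimes m}$ consists of products of $m$ points of the spectrum of $T_n$. The interval $[-\kappa_n,1]$ is closed under multiplication, which gives the first claim. The second follows from $K(x,x)-K(x,y)=2\sum_{S\ni n}\mu_{|S|}$. ∎

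**Lemma B.3 (Windows).** If $K\in\mathcal K_d$ and $r+n\le d$, then $(\mu_r,\dots,\mu_{r+n})$ is the spectrum of a kernel in $\mathcal K_n$.

*Proof.* By linearity and closedness it suffices to treat $K_F$. Split $x=(x',x'')$ and $W=(W',W'')$ after the $n$th coordinate. Pick $R\subseteq\{n+1,\dots,d\}$ with $|R|=r$, and set
$$F_R(u)=\mathbb E_{x''}\,\chi_R(x'')F(u+W''x'').$$
This random function is independent of $W'$, so $x'\mapsto F_R(W'x')$ is a network on $Q_n$. Its Fourier coefficient at $J\subseteq[n]$ is $\hat f(J\cup R)$, whose second moment is $\mu_{r+|J|}$. ∎

**Lemma B.4.** For normalized $K\in\mathcal K_d$ and $z\ge1$,
$$\sum_k\binom dk\mu_kz^k\le\prod_{n=1}^d\big(1+(z-1)p_n\big).$$

*Proof.* Draw $\mathcal S$ with $\mathbb P(\mathcal S=S)=\mu_{|S|}$, so that the left side is $\mathbb Ez^{|\mathcal S|}$. Given $\mathcal S\cap\{n+1,\dots,d\}=R$, the probability that $\mathcal S\cap[n]=J$ is proportional to $\mu_{|R|+|J|}$. By Lemmas B.3 and B.2, the conditional probability that $n\in\mathcal S$ is at most $p_n$. Now integrate out the coordinates in the order $n=1,2,\dots,d$. ∎

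## C Omitted Proofs

### C.1 The Criterion

**Proof of Theorem 3.1.** For neighbors $x,y\in Q_2$ we have $K(x,y)=\mu_0-\mu_2$.

Lemma B.1 gives (a)⇒(b). Statement (b) is the inequality in (c) for bounded smooth $g$. Such functions are dense in $L^2$, so (b)⇒(c).

Statement (c) says that $\kappa_2=0$. Lemma B.2 then gives $\mu_0\ge\mu_2$ throughout $\mathcal K_2$. Applying this to the window $(\mu_k,\mu_{k+1},\mu_{k+2})$ gives (a).

Finally, for $g(u)=\sum_jc_je^{it_ju}$,
$$\mathbb E\,g(w_1+w_2)\overline{g(w_1-w_2)}=\sum_{j,l}c_j\bar c_l\,h(t_j-t_l)h(t_j+t_l).$$
Trigonometric polynomials are dense in complex $L^2$, and $T_2$ is real and self-adjoint. Hence (c)⇔(d). ∎

**Proof of Corollary 3.2.** A scale mixture has $h(t)=\mathbb Ee^{-at^2}$ for a random $a\ge0$. With $a'$ an independent copy,
$$h(s+t)h(s-t)=\mathbb E\big[e^{-(a+a')s^2}e^{-(a+a')t^2}\cosh(2(a-a')st)\big].$$
This is positive semidefinite because the series of $\cosh$ has nonnegative coefficients.

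A symmetric infinitely divisible law has $\log h(t)=-\gamma t^2+\int(\cos tu-1)\,\Pi(du)$, so
$$h(s+t)h(s-t)=e^{-2\gamma s^2}e^{-2\gamma t^2}\exp\Big(2\int(\cos su\cos tu-1)\,\Pi(du)\Big).$$
This is positive semidefinite for finite $\Pi$ by the Schur product theorem, and in general by pointwise limits.

Suppose the support is bounded, with largest point $M$, and let $g=\mathbf 1_{(M,\infty)}$. Then $a:=\mathbb Eg(Z_2)>0$, while $g(w_1+w_2)g(w_1-w_2)=0$ almost surely. So $g-a$ gives the value $-a^2<0$ in (c).

Suppose $\mathbb Ew^4\le3$ and (c) holds. For $g(u)=u^2-2$ we compute $\langle g,T_2g\rangle=2(\mathbb Ew^4-3)\le0$. Since $T_2\succeq0$, this forces $T_2g=0$. Testing against $e^{itu}$ gives $hh''-(h')^2=-h^2$. Thus $(\log h)''=-1$ on the largest interval around 0 on which $h>0$. Therefore $h(t)=e^{-t^2/2}$ on that interval, which by continuity is all of $\mathbb R$. ∎

### C.2 The Spectral Ceiling

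In this subsection and the next, Assumption 4.1 holds, $M$ is the largest point of the support of $\nu$, and $q_n$ is the density of $Z_n$, taken continuous for $n\ge2$.

**Proof of Theorem 4.2.** Put $\alpha=k/d$ and recall that
$$\binom dk\alpha^k(1-\alpha)^{d-k}\ge\frac1{d+1}.\tag{3}$$
If $\alpha\le p_*$, the claim follows from (3) and $\binom dk\mu_k\le1$.

Let $\alpha>p_*$. Proposition C.1 below gives $p_n\le p_*(1+C/n)$, so for $z\ge1$,
$$1+(z-1)p_n\le(1+C/n)(1-p_*+zp_*).$$
Lemma B.4 now yields $\binom dk\mu_k\le d^Cz^{-k}(1-p_*+zp_*)^d$. If $k=d$, let $z\to\infty$. Otherwise take $z=\frac{\alpha(1-p_*)}{(1-\alpha)p_*}$ to obtain
$$\binom dk\mu_k\le d^C\,\frac{p_*^k(1-p_*)^{d-k}}{\alpha^k(1-\alpha)^{d-k}},$$
and apply (3). ∎

**Proposition C.1.** $\kappa_n\le\kappa+C/n$ for all $n\ge1$.

*Proof.* Since $\kappa_n\le1$, we may assume $n$ is large. For real $g$, write $\mathcal Q(g)=\mathbb Eg(U)g(V)$ and $\|g\|^2=\mathbb Eg(U)^2$. The function $g$ may be concentrated on very rare values of $U$, so we treat the edges and the bulk of the range separately. Put $\delta=\kappa^2/8$.

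*The edges.* Suppose $g$ is supported in $\{u\ge(1-2\delta)Mn\}$. By exchangeability $\mathbb E[w_n\mid U]=U/n$. Markov's inequality for $M-w_n$ gives $\mathbb P(w_n<0\mid U)\le2\delta$ wherever $g(U)\ne0$. Negating $w_n$ swaps $U$ and $V$, so by Cauchy–Schwarz
$$|\mathcal Q(g)|=2\,\big|\mathbb E[g(U)g(V);\,w_n<0]\big|\le2\sqrt{2\delta}\,\|g\|^2=\kappa\|g\|^2.$$
The negative edge is symmetric. There are no cross terms between the two edges, because $|U-V|\le2M$. So the bound holds for all $g$ supported in $\{|u|\ge(1-2\delta)Mn\}$.

*The bulk.* Suppose $g$ is supported in $D=\{|u|\le(1-\delta)Mn\}$. Fact C.2 below gives, uniformly over $|s|\le M$ and $v\pm s,\,u\in D$,
$$q_{n-1}(v)=(1+O(1/n))\sqrt{q_{n-1}(v+s)\,q_{n-1}(v-s)},\qquad q_{n-1}(u)\le(1+O(1/n))\,q_n(u).$$
The first holds because the logarithm of the main term in Fact C.2 has second derivative $O(1/n)$ in $u$. The second holds because $(n-1)I(\frac u{n-1})\ge nI(\frac un)$, by convexity and $I(0)=0$.

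Let $G=g\sqrt{q_{n-1}}$. By the first estimate, Cauchy–Schwarz and Plancherel,
$$\begin{aligned}
\mathcal Q(g)&=\iint G(v+s)G(v-s)\,dv\,\nu(ds)+O(1/n)\int G^2\\
&=\frac1{2\pi}\int|\hat G(t)|^2h(2t)\,dt+O(1/n)\int G^2.
\end{aligned}$$
Since $h\ge-\kappa$, the second estimate gives $\mathcal Q(g)\ge-(\kappa+C/n)\|g\|^2$.

*Gluing.* Let $\vartheta(u)$ equal $0$ for $|u|\le(1-2\delta)Mn$, equal $\pi/2$ for $|u|\ge(1-\delta)Mn$, and be linear in between. For arbitrary $g$, put $g_1=g\cos\vartheta$ and $g_2=g\sin\vartheta$. Then $\|g_1\|^2+\|g_2\|^2=\|g\|^2$, and
$$\mathcal Q(g)-\mathcal Q(g_1)-\mathcal Q(g_2)=\mathbb E\,g(U)g(V)\big[1-\cos(\vartheta(U)-\vartheta(V))\big]=O(n^{-2})\|g\|^2.$$
Apply the bulk bound to $g_1$ and the edge bound to $g_2$. ∎

**Fact C.2 (Saddlepoint approximation; Daniels, 1954).** Let $\Lambda(\theta)=\log\mathbb Ee^{\theta w}$, and let $I$ be its Legendre transform, which is smooth with $I''>0$ on $(-M,M)$. Uniformly for $u/n$ in compact subsets of $(-M,M)$,
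$$q_n(u)=\sqrt{\frac{I''(u/n)}{2\pi n}}\;e^{-nI(u/n)}\,\big(1+O(1/n)\big).$$

We recall why the error is uniform under our assumption. Put $\theta=I'(u/n)$, and let $\varphi_\theta$ be the characteristic function of the tilted law $e^{\theta s-\Lambda(\theta)}\nu(ds)$ after centering. Then
$$q_n(u)=e^{-nI(u/n)}\frac1{2\pi}\int\varphi_\theta(t)^n\,dt.$$
For $\theta$ in a compact set, the tilted densities are uniformly bounded and depend continuously on $\theta$ in $L^1$. So $\varphi_\theta$ is bounded in $L^2$, and $|\varphi_\theta|\le1-c$ on $\{|t|\ge t_0\}$. That region contributes exponentially little. For a small fixed $t_0$ and $|t|\le t_0$,
$$\varphi_\theta(t)^n=e^{-n\Lambda''(\theta)t^2/2}\big(1-in\Lambda'''(\theta)t^3/6\big)+O\big((nt^4+n^2t^6)e^{-cnt^2}\big).$$
The odd term integrates to zero, the error integrates to $O(n^{-3/2})$, and $I''(u/n)=1/\Lambda''(\theta)$.

### C.3 Relu Networks

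**Proof of Theorem 5.1.** The upper bound is Theorem 4.2. For the lower bound, we show that the first hidden layer produces a large eigenvalue at some degree near $k$, and that the second moves it to degree $k$.

*The first layer.* Let $B=\sqrt d\,\sigma_bb/\sigma_w$, and let $\lambda_j$ be the eigenvalues of the network $x\mapsto\mathrm{relu}(\sum_iw_ix_i+B)$. The diagonal of $\Sigma^2$ is $\sigma_w^2(\sigma_w^2+\sigma_b^2)/2+\sigma_b^2$, which does not depend on $d$. So by homogeneity, the normalization $\bar\Sigma$ of $\Sigma^2$ satisfies $\mu_j(\bar\Sigma)\ge c\lambda_j/d$.

By Fact C.2, fix $r_0$ such that $q_{r_0}$ and $q_{r_0+1}$ are bounded below by a positive constant on $[-2,2]$. Choose $r\in\{r_0,r_0+1\}$ so that $n=d-r$ is even. Let $a$ be an even integer in $[2,n]$ nearest to $k$, so $|a-k|\le r+2$. Let $H$ be the function of Lemma C.3 below for these $n$ and $a$.

The density of $Z_r+B$ on $[-1,1]$ is at least $c\,\mathbb P(|B|\le1)\ge cd^{-1/2}$. Parseval's identity in the last $r$ input coordinates and Lemma C.3 therefore give
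$$\sum_{i=0}^r\binom ri\lambda_{a+i}=\mathbb E\,H(Z_r+B)\ge cd^{-1/2}\int_{-1}^1H\ge cd^{-5/2}\,\Psi_n(a).$$

Next, $\Psi_n(a)\ge d^{-C}\Psi_d(k)$. Indeed, $p=\max(1/d,\min(k/d,p_*))$ satisfies $p^k(1-p)^{d-k}\ge\Psi_d(k)/4$. As $p\ge1/d$ and $1-p\ge1-p_*$, changing the two exponents by bounded amounts costs at most a factor $d^C$. Hence there is a degree $j$ with
$$|j-k|\le2r_0+4,\qquad\mu_j(\bar\Sigma)\ge d^{-C}\Psi_d(k).\tag{4}$$

We also need the two lowest degrees. Jensen's inequality gives $\lambda_0\ge(\mathbb E\,\mathrm{relu}(w))^2>0$. Cauchy–Schwarz and symmetry give $\lambda_1\ge(\mathbb E[w_1\,\mathrm{relu}(Z_d+B)])^2=1/4$. So $\mu_0(\bar\Sigma)$ and $\mu_1(\bar\Sigma)$ are at least $c/d$.

*The later layers.* Since $\chi_A\chi_{A'}=\chi_{A\triangle A'}$ and all eigenvalues are nonnegative,
$$\mu_{|A\triangle A'|}(K_1K_2)\ge\mu_{|A|}(K_1)\,\mu_{|A'|}(K_2).$$
Put $\ell=2r_0+6$. In the product $\bar\Sigma^\ell$, take one factor at degree $j$, take $|j-k|$ factors at degree 1, and take the rest at degree 0. By (4), $\mu_k(\bar\Sigma^\ell)\ge d^{-C}\Psi_d(k)$.

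By Cho and Saul (2009), a kernel $K$ with diagonal $q$ has
$$V_{\rm relu}(K)=\frac q{2\pi}\Big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\Big),\qquad\rho=K/q.$$
The bracket has slope $\pi/2$ at 0 and second derivative $(1-\rho^2)^{-1/2}$. So its Taylor coefficients are nonnegative, and they are positive at order 1 and at every even order. In the positive semidefinite order, this gives $\Sigma^3\succeq c\bar\Sigma^\ell$ and $\Sigma^{l+1}\succeq c\Sigma^l$. Also $\Theta^L\succeq\Sigma^L$. The diagonals of $\Sigma^L$ and $\Theta^L$ do not depend on $d$, so the lower bound follows. ∎

**Lemma C.3.** Let $n$ and $a$ be even with $2\le a\le n$. For $v\in\mathbb R$, define
$$\psi(v)=\mathbb E_{x\in Q_n}\,x_1\cdots x_a\,\mathrm{relu}\Big(v+\sum_{i\le n}w_ix_i\Big),\qquad H(v)=\mathbb E_w\,\psi(v)^2.$$
Then $\int_{-1}^1H\ge cn^{-2}\Psi_n(a)$.

*Proof.* Since $a\ge2$, the monomial $x_1\cdots x_a$ is orthogonal to affine functions. So the continuous function $\psi$ vanishes outside $[-Mn,Mn]$. Using $\mathrm{relu}''=\delta_0$, its Fourier transform is
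$$\hat\psi(t)=\pm\,t^{-2}\prod_{i\le a}\sin(tw_i)\prod_{a<i\le n}\cos(tw_i),$$
which is bounded in absolute value by $\min(M^2,t^{-2})$.

*Total mass.* Choose $t_*>0$ with $p(t_*)=p_*$. We have $p(0)=0$ and $|p'|\le1$. By Plancherel,
$$\int H=\frac1{2\pi}\int\frac{p(t)^a(1-p(t))^{n-a}}{t^4}\,dt\ge\frac1{2\pi t_*^4}\int_0^{p_*}p^a(1-p)^{n-a}\,dp\ge\frac{c\,\Psi_n(a)}{n+1}.$$
For the last step, the $n$th root of the integrand is concave and nonnegative. It therefore lies above the tent function on $[0,p_*]$ with the same peak.

*Mass near zero.* Fourier inversion gives
$$H(v)=\frac1{4\pi^2}\iint\frac{[\mathbb E\sin(sw)\sin(tw)]^a\,[\mathbb E\cos(sw)\cos(tw)]^{n-a}}{s^2t^2}\,e^{i(s-t)v}\,ds\,dt.$$
Both exponents are even, so $H$ is the Fourier transform of a finite positive measure. The triangle $\tau(v)=(1-|v|)_+$ has a nonnegative Fourier transform. Hence, for every integer $j$,
$$\int H(v)\tau(v-j)\,dv\le\int H\tau\le\int_{-1}^1H.$$
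The translates $\tau(v-j)$ sum to 1, and at most $2Mn+3$ of them meet the support of $H$. Therefore $\int H\le(2Mn+3)\int_{-1}^1H$. ∎

### C.4 Learning and Prior Probability

**Proof of Proposition 6.1.** As a matrix, $K$ has eigenvalues $2^d\mu_j$, so $K\succeq\epsilon\,\mathrm{Id}$.

*Test error.* Let $X$ be the set of distinct sample points, $K_X$ the corresponding submatrix, $y=\chi_S|_X$ and $\alpha=K_X^{-1}y$. The interpolant $\sum_{x\in X}\alpha_xK(\cdot,x)$ has inner product $\mu_k\alpha^\top y\le\mu_kN/\epsilon$ with $\chi_S$. Expanding the squared error gives the lower bound.

For the upper bound, draw $N+1$ samples and use the same notation. By exchangeability, $(N+1)\mathcal E_N(S)$ is the expected sum of the squared leave-one-out residuals. A repeated point has residual 0. Any other point $x$ has residual $\alpha_x/(K_X^{-1})_{xx}$ by the Schur complement formula, and $(K_X^{-1})_{xx}\ge1/K(x,x)=1$. So the sum is at most $\|\alpha\|^2\le\alpha^\top y/\epsilon$. Finally, $\alpha^\top y=\alpha^\top K_X\alpha\ge\mu_k(\alpha^\top y)^2$, so $\alpha^\top y\le1/\mu_k$.

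*Prior probability.* Write $f=\sum_A\sqrt{\mu_{|A|}}\,\omega_A\chi_A$ with independent standard Gaussians $\omega_A$. The terms with $A\ne S$ have total variance at most 1. By a union bound, their sum is less than $\sqrt{2d+4}$ in absolute value everywhere, with probability at least $\frac12$. Hence
$$P(S)\ge\tfrac12\,\mathbb P\Big(\omega_S>\sqrt{(2d+4)/\mu_k}\Big)\ge e^{-Cd/\mu_k}.$$

For the other direction, $\chi_Sf$ has the law of $\sqrt\epsilon\,\xi+\zeta$, where $\xi$ has i.i.d. standard Gaussian entries and $\zeta$ is an independent centered Gaussian field. The average $\bar\zeta$ of $\zeta$ over the cube has variance at most $\mu_k$. The Gaussian distribution function $\Phi$ is log-concave, so
$$P(S)=\mathbb E\prod_x\Phi\Big(\frac{\zeta(x)}{\sqrt\epsilon}\Big)\le\mathbb E\,\Phi\Big(\frac{\bar\zeta}{\sqrt\epsilon}\Big)^{2^d}\le\Phi(1)^{2^d}+e^{-\epsilon/(2\mu_k)}\le2e^{-\epsilon/(6\mu_k)}.\tag{5}$$
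The last step uses $\Phi(1)<e^{-1/6}$ and $2^d\ge\epsilon/\mu_k$. By symmetry $P(S)\le\frac12$, and multiplying the two bounds gives $P(S)^2\le e^{-\epsilon/(6\mu_k)}$. ∎

**Proof of Proposition 6.3.** If $\chi_{[d]}f$ is positive everywhere, then so is its even part $g$. In law,
$$g=\sum_{|A|\text{ even}}\sqrt{\mu_{d-|A|}}\;\omega_A\chi_A.$$
If $\mu_d=0$, then $g$ has average zero and cannot be positive everywhere. Otherwise, (1) shows that each coefficient has variance at least $\mu_d$, with equality at $A=\emptyset$. So $g$ has the law of $\sqrt{2^{d-1}\mu_d}\,\xi+\zeta$. Here $\xi$ has i.i.d. standard Gaussian entries on the $2^{d-1}$ antipodal pairs, and $\zeta$ is an independent even field with $\bar\zeta=0$. The first inequality of (5), applied over the pairs, gives $P([d])\le\Phi(0)^{2^{d-1}}=2^{-2^{d-1}}$. ∎
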